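\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Eop}{E}
\newcommand{\prob}[1]{\Prob\left[#1\right]}
\newcommand{\E}[1]{\Eop\left[#1\right]}
\newcommand{\Sseq}{S_0^n}
\newcommand{\Dseq}{D_0^n}
\newcommand{\TS}{\mathcal{S}}
\newcommand{\TD}{\mathcal{D}}
\newcommand{\Rn}{\mathbb{R}^{n+1}}
\newcommand{\hhypo}{h_{\mathrm{hypo}}}

\begin{document}

\title{A Volume Proof of the Capacity of\\
Bufferless Queues with Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Tavan, Yates and
Bajwa on the timing capacity of the bufferless M/M/1 queue. For any fixed
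codeword, the map from service times to inter-departure times preserves
volume. Under Poisson arrivals, both the converse and achievability then
reduce to comparing the volumes of two typical sets. At an arrival rate of
half the service rate, the capacity is exactly $1/3$ nat per average service
time, so the loss relative to the work-conserving exponential server is
below 10\% because $e>2.7$. The same argument gives the capacity under
Poisson arrivals for every service density with finite mean and finite
differential entropy. An example shows that, contrary to a further claim of
those authors, exponential service need not minimize this capacity for given
arrival and service rates.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a timing channel, the sender chooses when to release identical packets,
and the receiver must recover the message from the times at which they
emerge. Anantharam and Verd\'u \cite{AV} showed that when the packets pass
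through a work-conserving queue with independent and identically distributed
(iid) exponential service times of rate $\mu$, the capacity is $\mu/e$ nats
per unit time.

Tavan, Yates and Bajwa \cite{TYB} asked how much is lost if the queue has no
waiting room, so that a packet that finds the server busy is dropped. Their
main result \cite[Thm.~4 and eq.~(52)]{TYB} is that with exponential service
of rate $\mu$ and Poisson arrivals of rate $\lambda$, the capacity is
\begin{equation}\label{eq:R}
R(\lambda,\mu)=\frac{\hhypo(\lambda,\mu)-1+\log\mu}{1/\lambda+1/\mu},
\end{equation}
and that the best choice of $\lambda$ comes within 10\% of $\mu/e$. Here
$\hhypo(\lambda,\mu)$ is the entropy of the sum of two independent
exponential variables with rates $\lambda$ and $\mu$. Theirs is the only
proof we know of. Its converse combines Fano's inequality, data processing
and the chain rule. Its direct part factorizes conditional densities to
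evaluate an information density, and then invokes the general coding theorem
of Verd\'u and Han \cite{VH}, with the block length replaced by an expected
duration. The 10\% figure comes from numerical integration.

In this paper, one geometric fact replaces those information-theoretic
tools. Although dropped packets destroy the correspondence between arrivals
and departures, each codeword defines a \emph{volume-preserving bijection}
between service times and inter-departure times. Each codeword therefore
occupies the same volume of the output space, and the number of codewords
that fit is a ratio of two volumes.

Our contributions are as follows. First, we prove both directions of
\eqref{eq:R}, for all $\lambda$ and $\mu$, from Fubini's theorem, the
memorylessness of the Poisson process and the law of large numbers. No
coding theorem is quoted. The converse is a strong converse, and the direct
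part yields deterministic codes with vanishing maximum error probability.
Second, we obtain the 10\% bound by hand from $R(\mu/2,\mu)=\mu/3$. Finally,
since the proof needs only a service density with finite mean and finite
entropy, it gives the capacity under Poisson arrivals for all such servers.
This capacity can be smaller than $R(\lambda,\mu)$, so the M/G/1 lower bound
stated in \cite[Thm.~5]{TYB} is false for Poisson codebooks.

Several of the ideas have earlier sources. Counting codewords by volume is
Shannon's argument for additive noise \cite{Shannon}, and our use of typical
sets and expurgation is standard \cite[Secs.~7.7 and 8.2]{CT}. Splitting an
inter-departure time into idling and service goes back to \cite{AV}. Our
Lemma~\ref{lem:volume} is the geometric form of the product likelihood in
\cite[eq.~(63)]{TYB}, and the independence in Lemma~\ref{lem:poisson} is
also observed in \cite{TYB}. Decoding from reconstructed service times
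appears in \cite{SV00,TYB}, and one-to-one correspondences are used to
compute entropies of discrete-time queues in \cite{PG}. Simplified proofs
for the work-conserving exponential server are given in \cite{SV06,Coleman}.
Eckford and Thomas \cite{ET} express $\hhypo$ through the digamma function;
the one value we need is a special case, which we derive directly.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:converse} proves
volume preservation and bounds that hold for all codes, and
Section~\ref{sec:specific} specializes to Poisson arrivals.
Section~\ref{sec:achievability} proves achievability and evaluates the
capacity, and Section~\ref{sec:conclusion} concludes. The proof of
\eqref{eq:R} consists of Lemmas~\ref{lem:volume}--\ref{lem:poisson} and
Theorems~\ref{thm:converse} and~\ref{thm:direct}.

Logarithms are natural. We write $f_X$ for the density of $X$,
$h(X)=\E{-\log f_X(X)}$ for its differential entropy, $X_0^n$ for
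$(X_0,\ldots,X_n)$, and $|B|$ for the volume (Lebesgue measure) of a Borel
set $B\subset\Rn$.

\section{System Model}\label{sec:model}

We use the model of \cite{TYB}. A single server admits a packet only when it
is idle. The admitted packets have service times $S_0,S_1,\ldots$, which are
iid copies of $S\ge0$ and are independent of the message and the codebook.
Throughout, $S$ has a density, finite mean $1/\mu$ and finite entropy
$h(S)$.

\subsection{Encoder}

The message $U$ is uniform on $\{1,\ldots,M\}$. An initial packet enters
service at time zero. A codeword is the sequence $a=(a_1,a_2,\ldots)$ of the
subsequent arrival times, with $0\le a_1\le a_2\le\cdots$ and
$a_j\to\infty$. The codebook assigns a codeword $A_u$ to each message $u$.
It may be random, in which case it is independent of $U$ and known to the
receiver. We call a code \emph{Poisson} if the transmitted codeword $A_U$ is
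a Poisson process of rate $\lambda$.

\subsection{Decoder}

Under codeword $a$, a server that becomes free at time $t$ idles for
\[
w_a(t)=\min\{a_j-t: a_j>t\}.
\]
The inter-departure times are thus $D_0=S_0$ and
\begin{equation}\label{eq:queue}
D_i=S_i+w_a(D_0+\cdots+D_{i-1}),\qquad i\ge1.
\end{equation}
We denote the last term, the idling time, by $W_{i-1}$. Since $w_a(t)$ makes
sense for every real $t$, the recursion \eqref{eq:queue} defines a map
$\Phi_a:\Rn\to\Rn$ with $\Dseq=\Phi_a(\Sseq)$. The decoder forms an estimate
$V$ of $U$ from $\Dseq$ and the codebook.

\subsection{Capacity}

Let $\tau_n=D_0+\cdots+D_n$ be the decoding time and let $T_n=\E{\tau_n}$. A
sequence of codes with $M_n$ messages has rate $\liminf_n(\log M_n)/T_n$.

\begin{defn}
The capacity $C(S)$ is the supremum of the rates of sequences of
deterministic codes with $\max_u\prob{V\ne u\mid U=u}\to0$. The capacity
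under Poisson arrivals, $C(\lambda,S)$, is the supremum of the rates of
sequences of Poisson codes with $\prob{V\ne U}\to0$.
\end{defn}

The first notion is that of \cite[Def.~1]{TYB}. The second makes explicit
the restriction under which the outer bound \cite[eq.~(52)]{TYB} is derived.
We prove achievability in both senses.

\section{Converse Theorems}\label{sec:converse}

The following lemma drives both directions of the proof.

\begin{lem}\label{lem:volume}
For every codeword $a$, the map $\Phi_a$ is a volume-preserving bijection of
$\Rn$.
\end{lem}
\begin{IEEEproof}
By \eqref{eq:queue}, $\Phi_a$ is a composition of $n$ steps, the $i$th of
which adds to coordinate $i$ a Borel function of coordinates $0,\ldots,i-1$.
Such a step is undone by subtracting the same function. It slides each line
parallel to the $i$th axis along itself, so it preserves volume by Fubini's
theorem.
\end{IEEEproof}

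We next recall typical sets. Fix $\delta>0$. Suppose that $Y_0^n$ has
density $p_n$ and that $-\frac1n\log p_n(Y_0^n)$ converges in probability to
a finite constant $h$. The typical set
\[
\mathcal{Y}=\{y: e^{-n(h+\delta)}\le p_n(y)\le e^{-n(h-\delta)}\}
\]
then has probability tending to one. Integrating the two bounds on $p_n$
gives, for every Borel set $B$,
\begin{align}
|\mathcal{Y}|&\le e^{n(h+\delta)},\label{eq:small}\\
\prob{Y_0^n\in\mathcal{Y}\cap B}&\le e^{-n(h-\delta)}|B|.\label{eq:flat}
\end{align}
By the law of large numbers, this applies to $\Sseq$ with $h=h(S)$. We call
its typical set $\TS$.

\begin{lem}\label{lem:packing}
For every code and every Borel set $B\subset\Rn$,
\[
\prob{V=U,\ \Sseq\in\TS,\ \Dseq\in B}\le\frac{|B|}{M}\,e^{-n(h(S)-\delta)}.
\]
\end{lem}
\begin{IEEEproof}
Condition on the codebook, and let $B_u$ be the part of $B$ that is decoded
as $u$. Given $U=u$, the event in question is
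$\{\Sseq\in\TS\cap\Phi_{A_u}^{-1}(B_u)\}$. By \eqref{eq:flat} and
Lemma~\ref{lem:volume}, its probability is at most
$e^{-n(h(S)-\delta)}|B_u|$. Average over $u$, noting that the sets $B_u$ are
disjoint.
\end{IEEEproof}

Any set $B$ that is likely to contain the output now gives a converse. A
simplex gives the universal bound of \cite[Thm.~2]{TYB}, which we use only
as a benchmark.

\begin{thm}\label{thm:universal}
The capacity satisfies
\[
C(S)\le\sup_{y\ge1/\mu}\frac{1+\log y-h(S)}{y}.
\]
For exponential service, the right side is $\mu/e$.
\end{thm}
\begin{IEEEproof}
Take codes with vanishing error probability and positive rate, so that $T_n$
is finite for large $n$. Put $y_n=T_n/(n+1)\ge1/\mu$. The simplex
$B=\{d\ge0:\sum_i d_i\le e^{\delta}T_n\}$ has volume
\[
|B|=\frac{(e^\delta T_n)^{n+1}}{(n+1)!}\le(e^{1+\delta}y_n)^{n+1}.
\]
By Markov's inequality, the probability in Lemma~\ref{lem:packing} is at
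least $1-e^{-\delta}-o(1)$. Hence
\[
\log M_n\le(n+1)\bigl(1+\log y_n-h(S)+2\delta\bigr)+O(1).
\]
Divide by $T_n$, and let $n\to\infty$ and then $\delta\to0$. For exponential
service, $h(S)=1-\log\mu$, and $\log(\mu y)/y$ is largest at $y=e/\mu$.
\end{IEEEproof}

\section{Queue-specific Outer Bounds}\label{sec:specific}

For Poisson codes we take $B$ to be the typical set of the output. Let $W$
be exponential with rate $\lambda$ and independent of $S$, and put
\[
D=W+S,\quad m=\frac1\lambda+\frac1\mu,\quad J=h(D)-h(S).
\]

\begin{lem}\label{lem:poisson}
For a Poisson code, $D_0,D_1,\ldots$ are independent, and $D_1,D_2,\ldots$
are distributed as $D$. Moreover, $h(D)$ is finite.
\end{lem}
\begin{IEEEproof}
Condition on all the service times. The departure time $\tau_i$ is then a
stopping time of the Poisson process, and the arrivals up to $\tau_i$
determine $W_0,\ldots,W_{i-1}$. By memorylessness (the strong Markov
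property), $W_i$ is exponential with rate $\lambda$ and independent of these
earlier idling times. The $W_i$ are therefore iid copies of $W$, independent
of the service times. The first claim follows from $D_0=S_0$ and
$D_i=W_{i-1}+S_i$.

For the second, $f_D=f_W*f_S\le\lambda$ and $\log x\le x$ give
\[
-\log\lambda\le-\log f_D(D)\le D+e^{-D}/f_D(D),
\]
and the right side has mean at most $m+1$.
\end{IEEEproof}

Thus every Poisson code has $T_n=nm+1/\mu$, and its output $\Dseq$ has a
typical set $\TD$ satisfying \eqref{eq:small} and \eqref{eq:flat} with
$h=h(D)$. The quantity
\[
\eta_n=\prob{\Sseq\notin\TS}+\prob{\Dseq\notin\TD}
\]
is the same for all Poisson codes and tends to zero.

\begin{thm}\label{thm:converse}
Every sequence of Poisson codes with rate greater than $J/m$ has
$\prob{V=U}\to0$. In particular, $C(\lambda,S)\le J/m$.
\end{thm}
\begin{IEEEproof}
Lemma~\ref{lem:packing} with $B=\TD$, together with \eqref{eq:small}, gives
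\[
\prob{V=U}\le\eta_n+e^{n(J+2\delta)}/M_n.
\]
If the rate exceeds $J/m$ and $\delta$ is small enough, then
$M_n\ge e^{n(J+3\delta)}$ for all large $n$.
\end{IEEEproof}

We remark that the same proof gives the bound \cite[Thm.~3]{TYB} for general
iid inter-arrival times, with $W$ distributed as the induced idling time and
$m=\E{D}$, whenever $m$ and $h(D)$ are finite. The pairs $(S_i,W_i)$ are
then iid, so the law of large numbers applies separately to the odd-indexed
and the even-indexed $D_i$. The set $\TD$ built from the product density
$f_S(d_0)\prod_{i=1}^nf_D(d_i)$ therefore still has probability tending to
one, and it still satisfies \eqref{eq:small}.

\section{Achievability}\label{sec:achievability}

A codeword $a$ almost always produces an output in $\Phi_a(\TS)$. If these
sets together fill only a small part of $\TD$, then an independent Poisson
codeword is unlikely to produce an output in any of them.

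\begin{thm}\label{thm:direct}
Let $S$ have a density, finite mean $1/\mu$ and finite entropy. For every
$\lambda>0$,
\begin{equation}\label{eq:main}
C(S)\ge C(\lambda,S)=\frac{h(W+S)-h(S)}{1/\lambda+1/\mu}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Draw $M=\lceil e^{n(J-3\delta)}\rceil$ independent Poisson codewords. Let
$V$ be the least $u$ with $\Dseq\in\Phi_{A_u}(\TS)$, or $1$ if there is
none. When $u$ is sent, an error requires that $\Sseq\notin\TS$ or that
$\Dseq$ lie in
\[
B=\bigcup_{v\ne u}\Phi_{A_v}(\TS).
\]
By Lemma~\ref{lem:volume} and \eqref{eq:small},
\[
|B|\le(M-1)e^{n(h(S)+\delta)}\le e^{n(h(D)-2\delta)}.
\]
The codewords that define $B$ are independent of $\Dseq$. Conditioning on
them and applying \eqref{eq:flat} to $\Dseq$, we obtain
\begin{equation}\label{eq:error}
\prob{V\ne U}\le\eta_n+e^{-n\delta}\to0.
\end{equation}
The rate is at least $(J-3\delta)/m$ and $\delta$ is arbitrary, so
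Theorem~\ref{thm:converse} gives $C(\lambda,S)=J/m$.

To pass to deterministic codes we must control duration as well as error.
Define the cost
\[
Z=\mathbf{1}\{V\ne U\}+\left|\tau_n/n-m\right|.
\]
By \eqref{eq:error}, Lemma~\ref{lem:poisson} and the law of large numbers in
$L^1$, we have $\beta_n=\E{Z}\to0$. Fix a codebook whose expected cost is at
most $\beta_n$. By Markov's inequality, at least half of its messages have
expected cost at most $2\beta_n$. Keep these messages and their decoding
regions. The resulting code has maximum error probability at most $2\beta_n$
and satisfies $|T_n/n-m|\le2\beta_n$. Its rate is still at least
$(J-3\delta)/m$, so $C(S)\ge J/m$.
\end{IEEEproof}

\subsection{The M/M/1 Queue}

The main result of \cite{TYB} is now a special case.

\begin{cor}\label{cor:MM1}
Let $S$ be exponential with rate $\mu$. For every $\lambda>0$,
\[
C(\lambda,S)=R(\lambda,\mu)\le C(S)\le\mu/e.
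\]
Moreover, $R(\mu/2,\mu)=\mu/3>0.9\,\mu/e$.
\end{cor}
\begin{IEEEproof}
The first claim follows from Theorems~\ref{thm:universal}
and~\ref{thm:direct} with $h(S)=1-\log\mu$. For $\lambda=\mu/2$, convolution
gives
\[
f_D(d)=\mu e^{-\lambda d}(1-e^{-\lambda d})=\mu e^{-\lambda d}\sqrt{F(d)},
\quad d\ge0,
\]
where $F(d)=(1-e^{-\lambda d})^2$ is the distribution function of $D$. Since
$F(D)$ is uniform on $(0,1)$, we have $\E{-\log F(D)}=1$. Also
$\lambda\E{D}=3/2$. Hence
\begin{equation}\label{eq:half}
\hhypo(\mu/2,\mu)=-\log\mu+\tfrac32+\tfrac12=2-\log\mu.
\end{equation}
Thus $J=1$ and $m=3/\mu$. Finally, $e/3>0.9$.
\end{IEEEproof}

So Poisson arrivals at half the service rate lose less than 10\% against
$\mu/e$, which is both the universal bound for the bufferless exponential
server and the capacity of the work-conserving one \cite{AV}. The numerical
maximum of $R(\lambda,\mu)$ over $\lambda$ reported in \cite{TYB} is only
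slightly larger, at $0.3340\mu$.

\subsection{The M/G/1 Queue}

It is asserted in \cite[Thm.~5]{TYB} that $C(\lambda,S)\ge R(\lambda,\mu)$
whenever $\E{S}=1/\mu$, so that exponential service would be the worst case
under Poisson arrivals. Formula \eqref{eq:main} shows otherwise. Let
$\gamma$ denote Euler's constant.

\begin{cor}\label{cor:MG1}
Let $\lambda=2$ and $f_S(s)=4se^{-2s}$ for $s\ge0$, so that $\mu=1$. Then
\[
C(2,S)=\tfrac23(\gamma+\log2-1)<\tfrac23(1-\log2)=R(2,1).
\]
\end{cor}
\begin{IEEEproof}
Here $m=3/2$ and $f_D(d)=4d^2e^{-2d}$, so
\begin{align*}
h(S)&=2-\log4-\E{\log S},\\
h(D)&=3-\log4-2\E{\log D}.
\end{align*}
The logarithm of a gamma variable with shape $k$ and rate $2$ has mean
$\Gamma'(k)/\Gamma(k)-\log2$. Hence $\E{\log S}=1-\gamma-\log2$ and
$\E{\log D}=\frac32-\gamma-\log2$, which gives $J=\gamma+\log2-1$. On the
other hand, $\hhypo(2,1)=\hhypo(1,2)=2-\log2$ by \eqref{eq:half}, which
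gives the value of $R(2,1)$. The inequality holds because
$\gamma+2\log2<0.58+1.40<2$.
\end{IEEEproof}

The two values are about $0.180$ and $0.205$. Only the upper bound
$C(2,S)\le J/m$ is needed for the contradiction, and that bound is also
given by \cite[Thm.~3]{TYB}. The gap in the argument for \cite[Thm.~5]{TYB}
is at its equation~(68), where a limit established under exponential service
is used under general service. That limit involves the mean of
$\log f(W+S)$, where $f$ is the inter-departure density of the exponential
server. In the work-conserving setting of \cite{AV}, $\log f$ is affine, so
only the mean inter-departure time matters. For the bufferless queue,
$\log f$ is strictly concave, and the shape of the service distribution
matters too. Corollary~\ref{cor:MG1} concerns Poisson codes only; it does
not decide whether $C(S)\ge R(\lambda,\mu)$ always holds for unrestricted
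codes.

\section{Conclusion}\label{sec:conclusion}

This paper derived the capacity of the bufferless queue under Poisson
arrivals, for service densities with finite mean and finite entropy, from
the fact that the queue preserves volume. For exponential service this
recovers the theorem of \cite{TYB}, and it reduces the 10\% bound to the
inequality $e>2.7$. The exact value of $C(S)$, where the arrivals are
unrestricted, is not determined here, even for exponential service.

\end{document}
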